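# LOCAL BEHAVIOR OF THE STRUCTURED BROYDEN FAMILY AT SADDLE POINTS: SUPERLINEAR CONVERGENCE OF BFGS FROM MOST STARTS IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Yamaki (1996) proved local q-superlinear convergence of the structured Broyden family, with unit steps and bounded parameters, when the Hessian at the solution is positive definite. We ask what the same methods do at a nondegenerate saddle point. Consider functions of two variables under the same Hölder and secant assumptions. We show that every bounded parameter sequence converges q-superlinearly from one open set of nearby starts, while from a second open set the matrices are driven a fixed distance away from the Hessian. The threshold between the two cases is given by the golden ratio. We then prove that the structured BFGS method recovers. The proportion of starts from which it converges q-superlinearly to the saddle tends to one as first the error in the starting point, and then the error in the initial matrix, tends to zero. The proof uses an invariant area in place of bounded deterioration. No other constant parameter has this property: on an indefinite quadratic function of two variables, a proportion of nearby starts that is bounded below leads to divergence. In every dimension $n\ge2$, bounded parameters that stay away from zero diverge on indefinite quadratic functions from open sets of arbitrarily accurate starts. The BFGS case with $n\ge3$ is left open.

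## 1. Introduction

We study quasi-Newton methods for finding a solution $x_*$ of

$$\nabla f(x)=0,\qquad f:R^n\to R, \tag{1.1}$$

where $f$ is twice continuously differentiable. Its Hessian is split as

$$\nabla^2f(x)=C(x)+G(x), \tag{1.2}$$

where the symmetric matrix $C(x)$ is available and $G(x)$ is not. A structured method keeps a symmetric approximation $A_k$ to the second part and sets

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-\nabla f(x_k),\qquad B_k=C(x_k)+A_k. \tag{1.3}$$

The next matrix satisfies

$$B_{k+1}s_k=z_k,\qquad z_k=C(x_{k+1})s_k+y_k^\sharp, \tag{1.4}$$

where $y_k^\sharp$ approximates $G(x_*)s_k$. Standard quasi-Newton methods are the case in which $C=0$ and $y_k^\sharp$ is the difference of gradients. Other examples come from nonlinear least squares [4, 5] and from the augmented Lagrangian SQP method [14].

Broyden, Dennis and Moré [2] proved local q-superlinear convergence of the DFP and BFGS methods, and Stachurski [13] treated the Broyden family with bounded parameters. For structured methods, Engels and Martinez [6] covered the convex class, and Yabe and Yamaki [15] covered all bounded parameters. Explicit rates for the standard convex class were obtained by Rodomanov and Nesterov [11] and by Jin and Mokhtari [7]. All these results require $H=\nabla^2f(x_*)$ to be positive definite. The proof in [15], for example, measures the matrix error in a norm weighted by $H^{1/2}$ and shows that this error can increase only slightly. This property is called bounded deterioration.

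The iteration (1.3) and the updating formula do not need positive definiteness. It is therefore natural to ask whether the family converges to a nondegenerate saddle point, and whether the parameter, which plays no role in the conclusions of [15], matters there.

The convergence results for saddle points that we know concern other methods. The PSB method and Broyden's rank-one method converge locally whenever $H$ is nonsingular [2], but they depend on a fixed Euclidean norm. Asl, Lu and Yang [1] use a prescribed partition of the variables in minimax problems. Yin, Zhang and Zhang [16] take Newton steps on the unstable subspace and use BFGS only on the stable one. The nonconvex examples of Dai [3] and Mascarenhas [9] concern line searches with positive definite matrices.

In this paper, we answer the question for two variables, with unit steps and no safeguards, and we obtain a divergence result in all dimensions.

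- For $n=2$, all bounded parameter sequences share the same sharp threshold between convergence and growth of the matrix error. Thus bounded deterioration fails on an open set (Theorem 1).
- For $n=2$, the structured BFGS method nevertheless converges q-superlinearly from a proportion of nearby starts that tends to one, in the iterated limit described in the abstract (Theorem 2).
- For every other constant parameter, this statement is already false on quadratic functions of two variables (Theorem 3).
- For every $n\ge2$, bounded parameters that stay away from zero diverge on indefinite quadratic functions from open sets of arbitrarily accurate starts (Theorem 4).

The closest earlier analysis is that of Powell [10], who reduced the unit-step BFGS and DFP methods on positive definite quadratic functions of two variables to scalar recurrences. We use the indefinite counterpart of his reduction and observe that, for BFGS, it preserves an area. This lets us apply the argument by which Schwarzschild [12] and Littlewood [8] showed that permanent capture has probability zero in celestial mechanics.

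Section 2 states the methods and assumptions, and Section 3 collects the lemmas. Convergence is proved in Section 4 and divergence in Section 5. Section 6 gives two applications.

The symbols $\|\ \|$ and $\|\ \|_F$ denote the $l_2$ norm and the Frobenius norm. We write $a\asymp b$ when $|a/b|$ is bounded above and below by positive constants.

## 2. Structured Broyden Family

With $B_k^\sharp=C(x_{k+1})+A_k$, the family of [6, 15] is

$$B_{k+1}=B_k^\sharp-\frac{B_k^\sharp s_ks_k^TB_k^\sharp}{s_k^TB_k^\sharp s_k}+\frac{z_kz_k^T}{s_k^Tz_k}+\phi_k(s_k^TB_k^\sharp s_k)q_kq_k^T,\qquad q_k=\frac{z_k}{s_k^Tz_k}-\frac{B_k^\sharp s_k}{s_k^TB_k^\sharp s_k}. \tag{2.1}$$

The choice $\phi_k=0$ gives BFGS, and $\phi_k=1$ gives DFP. The denominators may have either sign. A run is *well defined* if they are nonzero and the matrices $B_k$ are nonsingular. The method is invariant under linear changes of variables.

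We place $x_*$ at the origin, set $\sigma_k=\max(\|x_k\|,\|x_{k+1}\|)$, and assume the following.

**(A1)** $\nabla f(0)=0$, and $H=\nabla^2f(0)$ is nonsingular and indefinite.

**(A2)** There are $L>0$ and $p\in(0,1]$ such that, near the origin,

$$\|\nabla^2f(x)-H\|\le L\|x\|^p,\qquad \|C(x)-C(x')\|\le L\|x-x'\|^p,\qquad \|y_k^\sharp-G(0)s_k\|\le L\sigma_k^p\|s_k\|.$$

**(A3)** The sequence $\{\phi_k\}$ is fixed in advance, and $|\phi_k|\le\bar\phi$.

The inequalities in (A2) are those used in [15]. They give

$$\nabla f(x_k)=Hx_k+O(\|x_k\|^{1+p}),\qquad z_k=Hs_k+O(\sigma_k^p\|s_k\|),\qquad B_k^\sharp=B_k+O(\sigma_k^p). \tag{2.2}$$

A *start* is a pair $(x_0,B_0)$ with $B_0$ symmetric. Proportions of starts refer to Lebesgue measure on

$$N(\varepsilon,\delta)=\{(x_0,B_0):\ \|x_0\|\le\varepsilon,\ \|B_0-H\|_F\le\delta\}.$$

The *model* is the standard method applied to $f(x)=\frac12x^THx$, so that the remainders in (2.2) vanish. It is homogeneous in $x$. Induction with (2.2) gives the following continuity property.

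**(C)** Suppose that the model run from $(u,B_0)$ is well defined up to the index $j$. As $(\varepsilon,u',B_0')\to(0,u,B_0)$ with $\varepsilon>0$, the quantities $x_k/\varepsilon$, $s_k/\varepsilon$ and $B_k$ of the true run from $(\varepsilon u',B_0')$ tend to those of the model run for $k\le j$.

Write $\langle x,y\rangle=x^THy$. Orthogonality will always refer to this form, and $x$ is called *null* if $\langle x,x\rangle=0$. The matrix

$$E_k=H^{-1}B_k-I$$

is self-adjoint for the form. If $s_k$ is not null, let $P_k$ be the projector along $s_k$ onto $s_k^\perp$, and put

$$\alpha_k=\frac{\langle s_k,E_ks_k\rangle}{\langle s_k,s_k\rangle},\qquad w_k=P_kE_ks_k=E_ks_k-\alpha_ks_k.$$

Substitution into (1.3) and (2.1) shows that the model is

$$x_k=-(I+E_k)s_k,\qquad x_{k+1}=-E_ks_k,\qquad E_{k+1}=P_kE_kP_k+\frac{\phi_k-1}{1+\alpha_k}\,\frac{w_k\langle w_k,\cdot\,\rangle}{\langle s_k,s_k\rangle}. \tag{2.3}$$

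Every $N(\varepsilon,\delta)$ contains starts for which $s_0$ is null and $x_1\ne0$. No member of the family is then defined, so a convergence theorem at a saddle point must allow exceptional starts.

## 3. Basic Preliminaries

In this section $n=2$. A *frame* is an orthogonal basis $(v_1,v_2)$ with $\langle v_1,v_1\rangle=-\langle v_2,v_2\rangle=\pm1$. For a model run, the $k$-th frame has $v_1$ parallel to $s_{k-1}$. Since $E_ks_{k-1}=0$, in this frame

$$E_k=\mathrm{diag}(0,e_k),\qquad s_k\ \text{is parallel to}\ (1,t_k).$$

We set $S_k=t_k^2$ and $\tau_k=\log S_k$, and call $(e_k,S_k)$ the *state*. We also use

$$S_*=\left(\frac{1+\sqrt5}{2}\right)^2,\qquad \tau_*=\log S_*=0.962\ldots,\qquad \chi(\tau)=2\cosh\tau-2.$$

If $\tau=\log S$, then $\chi(\tau)=|1-S|\,|1-S^{-1}|$. In particular, $\chi(\tau_*)=1$.

**Lemma 1** *Consider the model. Let $s_0$ be non-null, and write $E_0v_1=\alpha v_1+\beta v_2$ and $E_0v_2=-\beta v_1+\gamma v_2$ in a frame with $v_1$ parallel to $s_0$. Then*

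$$e_1=\gamma+(1-\phi_0)\frac{\beta^2}{1+\alpha},\qquad S_1=\frac{\beta^2}{\alpha^2(1+e_1)^2}. \tag{3.1}$$

*If $e_k\ne0,-1$ and $S_k\ne0,1$, then $\alpha_k=-e_kS_k/(1-S_k)$, and*

$$e_{k+1}=\frac{e_k}{1-S_k}\cdot\frac{1+\phi_k\alpha_k}{1+\alpha_k},\qquad S_{k+1}=\frac1{S_k(1+e_{k+1})^2},\qquad \frac{f(x_{k+1})}{f(x_k)}=\frac{e_k^2S_k}{(1+e_k)^2S_k-1}. \tag{3.2}$$

*Each formula holds when its denominators are nonzero. The step is well defined if $1+\alpha_k\neq0$ and $1+e_{k+1}\neq0$.*

*Proof.* For the first step we may take $s_0=v_1$, so that $w_0=\beta v_2$. The trace of (2.3) gives $e_1$. The vector $s_1=(I+E_1)^{-1}E_0s_0$ has coordinates $(\alpha,\beta/(1+e_1))$, which gives $S_1$.

For the general step take $s_k=v_1+t_kv_2$. Then $E_ks_k=e_kt_kv_2$, and the formula for $\alpha_k$ follows. Moreover,

$$\mathrm{Trace}(P_kE_kP_k)=e_k-\alpha_k=\frac{e_k}{1-S_k},\qquad \frac{\langle w_k,w_k\rangle}{\langle s_k,s_k\rangle}=\alpha_k(e_k-\alpha_k).$$

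The trace of (2.3) now gives $e_{k+1}$.

The next frame is a common multiple of $(v_1+t_kv_2,\ t_kv_1+v_2)$. In this frame $x_{k+1}$, which is parallel to $v_2$, has direction $(-t_k,1)$. Hence $s_{k+1}$ has direction $(-t_k,1/(1+e_{k+1}))$, which gives $S_{k+1}$. The last formula follows from $x_k=-(1,(1+e_k)t_k)$ and $x_{k+1}=-(0,e_kt_k)$ in the $k$-th frame. ∎

For small $e_k$, the number $\tau_k$ nearly changes sign at each step, and two steps divide $|e_k|$ by about $\chi(\tau_k)$. The next lemma shows that the contracting case persists for the true method.

**Lemma 2** *Assume* (A1)–(A3), *and let $T$ be a compact subset of $\{\tau:|\tau|>\tau_*\}$. There are $\eta,K>0$, depending only on $T$, $\bar\phi$ and $p$, with the following property. Suppose that the model run from $(u,B_0)$ is well defined up to an index $j\ge1$ at which*

$$\tau_j\in T,\qquad 0<|e_j|\le\eta.$$

*Then, for all $(\varepsilon,u',B_0')$ close enough to $(0,u,B_0)$ with $\varepsilon>0$, the true run from $(\varepsilon u',B_0')$ is well defined, $x_k\to0$ q-superlinearly, and $B_k\to H$. In the $j$-th frame of the model, $\|E_k\|\le K|e_j|$ for all $k\ge j$.*

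*Proof.* Use that frame as coordinates. This changes only the constant $L$ in (A2). Now $H=\pm\mathrm{diag}(1,-1)$, and the map $\ell\mapsto\ell^\perp$ on lines is a reflection, so it preserves Euclidean angles.

Let $\bar\ell_{j-1}$ and $\bar\ell_j$ be the lines of the model steps, and define $\bar\ell_{k+1}=\bar\ell_{k-1}^\perp$ for $k\ge j$. Let $\ell_k$ be the line of the true step $s_k$, and put

$$c_k=\mathrm{Trace}(P_{k-1}P_k)=\frac{\langle s_{k-1},s_k\rangle^2}{\langle s_{k-1},s_{k-1}\rangle\langle s_k,s_k\rangle}.$$

On the lines $\bar\ell_k$, this quantity alternates between $1/(1-S_j)$ and $1/(1-S_j^{-1})$. We can therefore choose $\vartheta>0$ and $\theta<1$, depending only on $T$, such that the following holds as long as each $\ell_k$ is within the angle $\vartheta$ of $\bar\ell_k$: the line $\ell_k$ stays away from $\ell_{k-1}$ and from the null lines, $c_k\asymp1$, and $|c_kc_{k+1}|\le\theta$.

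For the true run put

$$e_k=\mathrm{Trace}(E_k),\qquad \omega_k=K_1\sigma_{k-1}^p,\qquad r_k=\omega_k/|e_k|,$$

where $K_1$ dominates the constants in (2.2). The constants in the estimates below then depend only on $T$ and $\bar\phi$.

Suppose that $\ell_{k-1}$ and $\ell_k$ satisfy the angle bound and that $|e_k|$ and $r_k$ are small. By (1.4), $E_ks_{k-1}=O(\omega_k\|s_{k-1}\|)$. Since $E_k$ is self-adjoint, it follows that $E_k=e_kP_{k-1}+O(\omega_k)$. Hence $\|s_k\|\asymp\|x_k\|$, and

$$x_{k+1}=-e_k\big(P_{k-1}s_k+O(r_k\|s_k\|)\big),\qquad \|x_{k+1}\|\asymp|e_k|\,\|x_k\|. \tag{3.3}$$

In particular, $\omega_{k+1}\le\omega_k$. Both denominators in (2.1) are of exact order $\|s_k\|^2$, so (2.2) and (2.3) give $E_{k+1}=P_kE_kP_k+O(e_k^2+\omega_k)$. Taking traces, and using (3.3) to find the direction of $s_{k+1}$, we obtain

$$e_{k+1}=e_k\big(c_k+O(|e_k|+r_k)\big),\qquad \angle(\ell_{k+1},\ell_{k-1}^\perp)=O(|e_k|+r_k). \tag{3.4}$$

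Thus $r_{j+1}=O(r_j)$. For $k>j$, (3.3) gives $\omega_{k+1}/\omega_k=O(|e_{k-1}|^p)$. If $\eta$ and $r_j$ are small, then, as long as the angle bound holds,

$$r_{k+1}\le\tfrac12r_k\quad(k>j),\qquad |e_{k+2}|\le\sqrt\theta\,|e_k|\quad(k\ge j).$$

The angles in (3.4) therefore have sum $O(\eta+r_j)$. By (C), both $r_j$ and the initial deviations from $\bar\ell_{j-1},\bar\ell_j$ can be made arbitrarily small. The angle bound consequently holds for all $k$ by induction. We conclude that $E_k=O(|e_k|)\to0$, and (3.3) gives q-superlinear convergence. ∎

We now specialize to BFGS. Put $b_k=(1+e_k)^{-1}-1$. With $\phi_k=0$, the recurrence (3.2) becomes

$$b_{k+1}=\frac{b_k}{1-S_k},\qquad S_{k+1}=\frac{(1+b_{k+1})^2}{S_k}. \tag{3.5}$$

Since $1+\alpha_k=(1+e_k)(1+b_{k+1})$, the run is well defined as long as $b_k\ne0,-1$ and $\tau_k\ne0$.

Let $\Phi$ denote the map (3.5) in the coordinates $(b,\tau)$. It is the composition of

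$$(b,\tau)\mapsto\left(\frac b{1-\exp\tau},\ \tau\right)\qquad\text{and}\qquad (b,\tau)\mapsto\big(b,\ 2\log|1+b|-\tau\big).$$

Both maps are invertible off finitely many lines, and both preserve the measure

$$d\nu=\frac{db\,d\tau}{|b|}. \tag{3.6}$$

After removing countably many curves, we obtain a set $\Omega$ of full measure on which $b\ne0,-1$ and $\tau\ne0$, and on which $\Phi$ is a bijection preserving $\nu$.

Define $d(\tau)=\min\big(1,\big||\tau|-\tau_*\big|\big)$ and

$$\mathcal A=\{|\tau|>\tau_*,\ 0<36|b|<d(\tau)^2\},\qquad \mathcal R=\{|\tau|<\tau_*,\ 0<36|b|<d(\tau)^2\}.$$

**Lemma 3** *Write $(b_k,\tau_k)=\Phi^k(b_0,\tau_0)$ and $d=d(\tau_0)$. If $(b_0,\tau_0)\in\mathcal A$, then*

$$|b_k|\le2|b_0|,\qquad \big||\tau_k|-|\tau_0|\big|\le d/2 \tag{3.7}$$

*for all $k\ge0$, and $b_k\to0$ as $k\to\infty$. If $(b_0,\tau_0)\in\mathcal R\cap\Omega$, then (3.7) holds for all $k\le0$, and $b_k\to0$ as $k\to-\infty$.*

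*Proof.* We use induction in each direction. While (3.7) holds, $|b_k|\le1/18$, and so

$$|\tau_{k-1}+\tau_k|=2\,|\log(1+b_k)|\le3|b_k|\le1/6. \tag{3.8}$$

In the first case, $|1-S_k|\ge1-S_*^{-1}>1/2$, and consecutive $\tau_k$ have opposite signs by (3.8). The function $|1-\exp\tau|$ increases with $|\tau|$ on each half-line. Also $\chi$ is convex, with $\chi'(\tau_*)=\sqrt5$. Hence

$$|1-S_k|\,|1-S_{k+1}|\ge\chi(\tau_*+d/2)\ge1+d.$$

Thus $|b_{k+1}|\le2|b_k|$ and $|b_{k+2}|\le|b_k|/(1+d)$.

In the second case, $|1-S_k|\le S_*-1<2$. If $\tau_{k-1}$ and $\tau_{k-2}$ have opposite signs, then convexity, $\chi(0)=0$ and $\tau_*<1$ give

$$|1-S_{k-1}|\,|1-S_{k-2}|\le\chi(\tau_*-d/2)\le1-d/2.$$

Otherwise both have modulus at most $1/6$ by (3.8), and the same bound holds. Thus $|b_{k-1}|\le2|b_k|$ and $|b_{k-2}|\le(1-d/2)|b_k|$.

In either case the first inequality in (3.7) persists, and $\sum|b_k|\le6|b_0|/d$. By (3.8), the total change in $|\tau_k|$ is at most $18|b_0|/d<d/2$. This closes the induction. ∎

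The last lemma is the classical capture argument [8, 12]. We include its short proof.

**Lemma 4** *Let $\nu(Z)<\infty$. The points of $\Omega$ whose orbits visit $Z$ finitely often in the past and infinitely often in the future form a set of measure zero.*

*Proof.* Let $W$ be the set of points of $Z\cap\Omega$ with no earlier visit to $Z$. The sets $\Phi^kW$ are pairwise disjoint. Hence

$$\int_W\#\{k\ge0:\Phi^k(y)\in Z\}\,d\nu(y)=\sum_{k\ge0}\nu(\Phi^kW\cap Z)\le\nu(Z).$$

So the points of $W$ that return infinitely often have measure zero. Every point in the statement is an iterate of one of them. ∎

## 4. Local and Q-Superlinear Convergence

We continue with $n=2$. For a unit vector $u$ and a symmetric matrix $X$, define

$$S(u,X)=1-\frac{(u^THu)(u^TXH^{-1}Xu)}{(u^TXu)^2},\qquad \gamma(u,X)=\mathrm{Trace}(H^{-1}X)-\frac{u^TXu}{u^THu}.$$

In the notation of Lemma 1, applied to $H^{-1}X$ and $u$, these are $\beta^2/\alpha^2$ and $\gamma$. Call $(u,X)$ *generic* if the denominators are nonzero, $\gamma(u,X)\ne0$, and $S(u,X)\notin\{0,1,S_*^{-1},S_*\}$. Generic pairs form an open set of full measure. By (3.1), the model run from $(u,H+\delta X)$ satisfies

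$$e_1=\delta\gamma(u,X)+O(\delta^2),\qquad S_1=S(u,X)+O(\delta), \tag{4.1}$$

uniformly on compact sets of generic pairs.

**Theorem 1** *Let $n=2$, assume* (A1)–(A3), *and let $\mathcal K$ be a compact set of generic pairs. There are $c,K,\delta_0>0$, and for each $\delta\in(0,\delta_0]$ there is $\varepsilon_0>0$, such that the run from $(\varepsilon u,H+\delta X)$ has the following properties whenever $(u,X)\in\mathcal K$ and $0<\varepsilon\le\varepsilon_0$.*

(i) *If $S(u,X)\notin[S_*^{-1},S_*]$, the run is well defined, $x_k\to0$ q-superlinearly, $B_k\to H$, and $\sup_k\|B_k-H\|\le K\delta$.*

(ii) *If $S(u,X)\in(S_*^{-1},S_*)$, the run is well defined up to an index $k$ at which $\|B_k-H\|\ge c$.*

*Proof.* The two cases divide $\mathcal K$ into two compact sets. In case (i), (4.1) allows us to apply Lemma 2 with $j=1$. The frames involved stay in a compact set, so $K$ is uniform. A finite covering gives a uniform $\varepsilon_0$.

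In case (ii), consider the model run. Suppose that $|\tau_k|$ remains in a compact subinterval of $(0,\tau_*)$ whose interior contains all the values $|\log S(u,X)|$. Suppose also that $|e_k|\le\eta$, with $\eta$ small. Then (3.2) gives, for a fixed $\theta>1$,

$$e_{k+1}\asymp e_k,\qquad |\tau_{k+1}+\tau_k|=O(|e_k|),\qquad |e_{k+2}|\ge\theta|e_k|.$$

Up to the first index with $|e_k|>\eta$, the total change in $|\tau_k|$ is therefore $O(\eta)$. For small $\eta$, independent of $\delta$, the assumption on $|\tau_k|$ persists, and such an index is reached. Since $e_k$ is an eigenvalue of $H^{-1}(B_k-H)$, we have $\|B_k-H\|>\eta/\|H^{-1}\|$ there. Property (C) and compactness transfer this inequality to the true run. ∎

Part (ii) rules out bounded deterioration in any fixed norm. We next show that the BFGS matrices almost always come back.

**Lemma 5** *For almost every point of $\mathcal R$, the forward orbit under $\Phi$ is defined and enters $\mathcal A$.*

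*Proof.* Consider the sets

$$Z_0=\{0<|b|<1/36\}\setminus(\mathcal A\cup\mathcal R),\qquad Z_1=\{\tau\le-4,\ |1+b|\le\exp(\tau/4)\},$$

$$Z_j=\{1/j\le|b|\le j,\ |\tau|\le j\}\qquad(j\ge2).$$

On $Z_0$ we have $\big||\tau|-\tau_*\big|\le6\sqrt{|b|}$, and on $Z_1$ the number $|b|$ is bounded away from zero. Thus every $Z_j$ has finite measure.

By Lemma 3, the backward orbit of a point of $\mathcal R\cap\Omega$ visits each $Z_j$ only finitely often. By Lemma 4, for almost every such point the same is true of the forward orbit. Fix one of these points. We claim that

$$\liminf_{k\to\infty}|b_k|=0. \tag{4.2}$$

Suppose instead that $|b_k|\ge c>0$ for all $k\ge0$, and take $M$ large. If $|b_k|\ge M$ and $S_k<3$, then (3.5) gives

$$|b_{k+1}|\ge M/2,\qquad S_{k+1}\ge(|b_{k+1}|-1)^2/3,\qquad |b_{k+2}|\le8/M<c,$$

which is impossible. So $|b_k|\ge M$ implies $S_k\ge3$, and hence $|b_{k+1}|\le|b_k|/2$. There are therefore infinitely many indices with $c\le|b_k|<M$.

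Along these indices $|\tau_k|\to\infty$, because each $Z_j$ is visited finitely often. Also $S_k\le1+M/c$, because $|b_{k+1}|\ge c$. Thus $S_k\to0$ along these indices. Eventually the orbit avoids $Z_1$, so $|1+b_k|>S_k^{1/4}$. Since $b_{k+1}-b_k=O(S_k)$, we obtain

$$S_{k+1}\ge\tfrac14S_k^{-1/2}\to\infty,\qquad b_{k+2}\to0.$$

This contradiction proves (4.2).

We can now choose $k>0$ such that $|b_k|<\min(1/36,|b_0|/2)$ and $(b_k,\tau_k)\notin Z_0$. This point lies in $\mathcal A$ or in $\mathcal R$. In the latter case, Lemma 3 applied backward from $k$ would give $|b_0|\le2|b_k|$. Therefore it lies in $\mathcal A$. ∎

**Theorem 2** *Let $n=2$, assume* (A1) *and* (A2), *and let $\phi_k=0$ for all $k$. Let $\pi(\varepsilon,\delta)$ be the proportion, in inner measure, of the starts in $N(\varepsilon,\delta)$ for which the run is well defined, $x_k\to0$ q-superlinearly, and $B_k\to H$. Then*

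$$\lim_{\delta\to0}\ \liminf_{\varepsilon\to0}\ \pi(\varepsilon,\delta)=1. \tag{4.3}$$

*Proof.* Let $U$ be the set of pairs $(u,B_0)$, with $\|u\|=1$, whose model run is well defined until it enters $\mathcal A$. This set is open. By Lemma 3, such a run has $e_k\to0$ with $e_k\ne0$, and $\tau_k$ eventually stays in a compact subset of $\{|\tau|>\tau_*\}$. Lemma 2 therefore applies at a sufficiently late index.

On each compact subset of $U$, the conclusion of Lemma 2 holds for all sufficiently small $\varepsilon$. Thus $\liminf_{\varepsilon\to0}\pi(\varepsilon,\delta)$ is at least the proportion occupied by $U$ in

$$\{\|u\|=1\}\times\{\|B_0-H\|_F\le\delta\}.$$

For every generic $(u,X)$, (4.1) shows that $(b_1,\tau_1)\in\mathcal A\cup\mathcal R$ when $\delta$ is small. By dominated convergence, the proportion of starts with this property tends to one.

It remains to check that the exceptional set of Lemma 5 comes from a set of starts of measure zero. We may use $(s_0,B_0)$ as coordinates in place of $(x_0,B_0)$. For fixed non-null $s_0$, the numbers $(\alpha,\beta,\gamma)$ of Lemma 1 are linear coordinates for $B_0-H$. By (3.1), the map $(\alpha,\beta,\gamma)\mapsto(\alpha,b_1,\tau_1)$ is a local diffeomorphism almost everywhere. Fubini's theorem completes the proof. ∎

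By Theorems 1 and 2, for a positive proportion of arbitrarily accurate starts, the BFGS matrices first move a fixed distance away from $H$ and afterwards converge to it.

## 5. Divergence of the Other Members

This section concerns the model, with

$$0<\underline\phi\le|\phi_k|\le\bar\phi. \tag{5.1}$$

**Lemma 6** *Let $n=2$ and assume (5.1). There are $R,\kappa,\kappa'>0$ with the following properties.*

(i) *If a state satisfies*

$$|e_k|>R,\qquad 0<|1-S_k|<\kappa, \tag{5.2}$$

*then the rest of the run is well defined and $|f(x_i)|\to\infty$ as $i\to\infty$.*

(ii) *Outside a proper algebraic set, every state with $|e_k|\le1/2$ and $0<|1-S_k|\le\kappa'|e_k|$ leads to (5.2) in two well defined steps.*

*Proof.* Suppose that $0<|1-S_k|\le1/2$ and that $|\alpha_k|$ is large. By (3.2), $e_{k+1}\asymp\alpha_k$, $S_{k+1}\asymp\alpha_k^{-2}$ and $\alpha_{k+1}\asymp\alpha_k^{-1}$. Both steps are well defined, and $e_{k+2}/e_{k+1}=1+O(|\alpha_k|^{-1})$. Consequently,

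$$e_{k+2}=\frac{\phi_ke_k}{1-S_k}\big(1+O(|\alpha_k|^{-1})\big),\qquad S_{k+2}=S_k\frac{(1+e_{k+1})^2}{(1+e_{k+2})^2}=S_k+O(|\alpha_k|^{-1}). \tag{5.3}$$

Here $|\alpha_k|^{-1}\le2|1-S_k|/|e_k|$.

Suppose now that $|e_k|$ is large. The last formula of (3.2) gives $f(x_{k+1})/f(x_k)=1+O(|e_k|^{-1})$. At the next step we use $(1+e_{k+1})^2S_{k+1}=1/S_k$. Together with (5.3), this yields

$$\frac{(1-S_k)e_{k+2}}{\phi_ke_k},\quad \frac{1-S_{k+2}}{1-S_k},\quad \frac{(1-S_k)f(x_{k+2})}{f(x_k)}\ \ =\ 1+O(|e_k|^{-1}). \tag{5.4}$$

Take $\kappa=\min(1,\underline\phi)/8$ and $R$ large. As long as $|1-S|\le2\kappa$ at every second index, both $|e|$ and $|f|$ at least double in two steps. The errors in (5.4) then have sum $O(1/R)$. Hence $|1-S|$ stays within a factor two of its initial value at these indices, and (i) follows by induction.

Under the hypotheses of (ii), $|\alpha_k|^{-1}\le2\kappa'$. For small $\kappa'$, (5.3) gives $|e_{k+2}|\ge\underline\phi/(2\kappa')>R$ and $|1-S_{k+2}|=O(\kappa')<\kappa$. We only have to exclude $S_{k+2}=1$. This is a proper algebraic condition, since the rational function $S_{k+2}$ equals $S_k$ at $e_k=0$. ∎

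**Theorem 3** *Let $n=2$ and $f(x)=\frac12x^THx$, with $H$ nonsingular and indefinite. Apply the standard method with a constant parameter $\phi\ne0$. There are $c,\delta_0>0$ such that, for all $\varepsilon>0$ and $0<\delta\le\delta_0$, a proportion at least $c$ of the starts in $N(\varepsilon,\delta)$ produce well defined runs with $|f(x_k)|\to\infty$.*

*Proof.* Let $\Psi$ be the map (3.2) in the coordinates $(e,\tau)$, and let $d\mu=de\,d\tau/|e|$. We may assume that $\kappa'\le1/10$. For a small fixed $\eta>0$, put

$$V=\{\eta<e<2\eta,\ 0<1-S<\kappa'\eta\}.$$

By Lemma 6, almost every state in $V$ leads to divergence. We follow $V$ backward.

Given $(e_+,\tau_+)$ with $e_+$ and $\tau_+$ small, a preimage is defined by

$$\tau=-\tau_+-2\log(1+e_+),\qquad e=(1-S)\omega,\qquad e_+=\omega\,\frac{1-\phi S\omega}{1-S\omega},$$

where $\omega=e_+(1+O(e_+))$ is the small solution of the last equation. Denote this injective branch by $\Psi^{-1}$. At fixed $\tau$ we have $\partial\log|e_+|/\partial\log|e|=1+O(e_+)$, and at fixed $e_+$ we have $\partial\tau_+/\partial\tau=-1$. So the Jacobian of $\Psi^{-1}$ with respect to $\mu$ has modulus $1+O(e_+)$.

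For a point of $V$, the first preimage satisfies $1.5\eta\le|\tau_{-1}|\le4\eta$. Induction then gives

$$\eta\le|\tau_{-i}|\le5\eta,\qquad \frac\eta2\le\frac{|e_{-i}|}{|e_{-i+1}|}\le6\eta\qquad(i\ge1),$$

because the later changes in $|\tau|$ have sum $O(\eta^2)$. It follows that the sets $\Psi^{-i}V$ are pairwise disjoint, and that each $\Psi^{-i}$ has Jacobian at least $1/2$ in modulus.

For $0<\delta'<\eta$, each of these backward orbits meets

$$W=\{\eta\delta'/2\le|e|\le\delta',\ \eta\le|\tau|\le5\eta\}.$$

Partition $V$ according to the first index at which this happens. We find that the divergent states in $W$ have $\mu$-measure at least $\mu(V)/2$, independently of $\delta'$.

Finally, restrict the direction of $s_0$ to a closed arc containing no null direction. Take $\alpha\in[\delta',2\delta']$ and a divergent state $(e_1,\tau_1)\in W$, and solve (3.1) for $\beta>0$ and $\gamma$. Then $\beta\asymp\delta'$ and $\gamma=O(\delta')$, so $\|B_0-H\|_F\le K\delta'$ for a fixed $K$. Moreover,

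$$d\alpha\,d\beta\,d\gamma=\tfrac12\beta|e_1|\,d\alpha\,d\mu.$$

These matrices therefore fill a volume at least a constant times $\delta'^3$. The Jacobian of $(s_0,B_0)\mapsto(x_0,B_0)$ is close to one in modulus, and divergence is unaffected by scaling $x_0$. Taking $\delta'=\delta/K$ proves the theorem. ∎

Thus BFGS is the only constant member of the family for which (4.3) holds at all saddle points in two variables satisfying (A1) and (A2). The divergence also survives perturbations out of the plane.

**Theorem 4** *Let $n\ge2$ and $f(x)=\frac12x^THx$, with $H$ nonsingular and indefinite. Apply the standard method with a prescribed parameter sequence satisfying (5.1). Then every $N(\varepsilon,\delta)$ contains a nonempty open set of starts that produce well defined runs with $|f(x_k)|\to\infty$.*

*Proof.* Choose a plane on which $\langle\ ,\ \rangle$ is indefinite. Take $E_0=\mathrm{diag}(0,e_0)$ in a frame of this plane and $E_0=0$ on its orthogonal complement. If $s_0$ lies in the plane, the run stays there and obeys (3.2). By Lemma 6(ii), we can choose $e_0$ arbitrarily small and $S_0$ so that (5.2) holds two steps later. By homogeneity, it suffices to prove divergence for all starts near this one. For $n=2$ this follows from Lemma 6(i). Let $n\ge3$, and shift the index so that (5.2) holds at $k=0$.

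A frame now means an orthogonal basis with $\langle v_i,v_i\rangle=\pm1$ and with opposite signs for $v_1$ and $v_2$. Norms are taken in frame coordinates. For a nearby run, $E_0$ annihilates the preceding step and has one large simple eigenvalue. Hence, for $k=0$, there is a frame in which

$$E_k=\mathrm{diag}(0,e_k,D_k),\qquad s_k=\rho_k(1,t_k,\xi_k), \tag{5.5}$$

where $D_0$ and $\xi_0$ are as small as we wish. Put $S_k=t_k^2$. We prove by induction that (5.5) persists, that (5.4) holds at even indices, and that

$$\|D_k\|\le d,\qquad \|\xi_k\|\le\varepsilon'\Lambda^{-k}. \tag{5.6}$$

The constants $\Lambda$, $d\le1/10$ and $\varepsilon'$ will be chosen in this order.

We first control the planar variables. As long as (5.4) holds, $|1-S_k|$ stays bounded below, and $|e_k|$ is large and grows at most geometrically. By the estimates in Lemma 6, the planar values of

$$|e_k|,\quad S_k,\quad |1-S_k|,\quad |\alpha_k|,\quad |1+\alpha_k|,\quad |1-(1+e_k)^2S_k|$$

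lie between $K^{-k-1}$ and $K^{k+1}$ for a fixed $K$.

Construct the next frame from $s_k$, the eigenvector of $E_{k+1}$ for its large eigenvalue, and Gram–Schmidt orthogonalization of $v_3,\ldots,v_n$. At $\xi_k=0$, this gives the planar step, together with $D_{k+1}=D_k$ and $\xi_{k+1}=0$. The construction uses a fixed number of arithmetic operations and square roots, and one isolated simple eigenvalue. The bounds just listed control its denominators and its spectral gap. Thus there is $K_1$, independent of $k$ and $d$, with the following property. If $\|\xi_k\|\le K_1^{-k-1}$, the step is well defined, and the new frame, the data $e_{k+1},t_{k+1},D_{k+1},\xi_{k+1}$, and the ratio $f(x_{k+1})/f(x_k)$ differ from their values at $\xi_k=0$ by at most $K_1^{k+1}\|\xi_k\|$.

Take $\Lambda$ large. For small $\varepsilon'$, these errors change each quantity in (5.4) by at most $1/|e_k|$, which we allow for when choosing $R$. They also give $\|D_{k+1}\|\le d$ if $\|D_0\|\le d/2$.

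It remains to prove the bound on $\xi_{k+1}$. Drop the index $k$ and write $+$ for $k+1$. From (2.3) and $Es=\alpha s+w$,

$$(I+E_+)s_+=\alpha s+w,\qquad E_+w=E(E-eI)s+aw+a's,$$

where $a'$ is a scalar and

$$a=e-\alpha+\frac{\phi-1}{1+\alpha}\,\frac{\langle w,w\rangle}{\langle s,s\rangle}.$$

At $\xi=0$ we have $a=e_+$, so $a/e_+$ is close to one. Let $Q$ be the orthogonal projector onto the span of the last $n-2$ vectors of the new frame. It commutes with $E_+$, and $Qs=0$. The two identities therefore give

$$(E_+-aI)(I+E_+)Qs_+=QE(E-eI)s.$$

In the old frame, $E(E-eI)s=\rho\,(0,0,D(D-eI)\xi)$. On such vectors, $Q$ acts almost as the identity between the last $n-2$ old and new coordinates. Since $|e|$ and $|a|$ are large, it follows that

$$|\rho_{k+1}e_{k+1}|\,\|\xi_{k+1}\|\le4d\,|\rho_ke_k|\,\|\xi_k\|. \tag{5.7}$$

For $i\le k+1$ we also have

$$|f(x_0)|\le2|f(x_i)|=\rho_i^2\,\big|1-(1+e_i)^2S_i+O(\|\xi_i\|^2)\big|.$$

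Hence $|\rho_ie_i|\ge K_2^{-i-1}|\rho_0e_0|$, with $K_2$ independent of $d$. Iterating (5.7) gives

$$\|\xi_{k+1}\|\le K_2(4dK_2)^{k+1}\|\xi_0\|.$$

Choose $d\le1/(4K_2\Lambda)$ and $\|\xi_0\|\le\varepsilon'/K_2$. Then (5.6) holds at $k+1$, and the induction is complete. As in Lemma 6, (5.4) implies $|f(x_k)|\to\infty$. ∎

## 6. Applications

First let $f=\frac12\|r\|^2$, where $r:R^2\to R^l$ has Hölder continuous second derivatives with exponent $p$. As in [4, 5, 15], take

$$C(x)=\nabla r(x)\nabla r(x)^T,\qquad y_k^\sharp=(\nabla r(x_{k+1})-\nabla r(x_k))\,r(x_{k+1}).$$

Then

$$y_k^\sharp-G(x_*)s_k=\sum_{i=1}^l\int_0^1\big[r_i(x_{k+1})\nabla^2r_i(x_k+ts_k)-r_i(x_*)\nabla^2r_i(x_*)\big]s_k\,dt=O(\sigma_k^p\|s_k\|).$$

The other two inequalities in (A2) are immediate, and we obtain the following result.

**Theorem 5** *For such a two-parameter least squares problem, the unit-step structured BFGS method satisfies (4.3) at every nondegenerate saddle point of $f$.*

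In particular, superlinear convergence of this method, when it is run without a safeguard, is no evidence that the limit is a minimizer.

Next consider Tapia's SQP method [14] for an objective $F$ with Hölder continuous Hessian and $n-2$ independent affine equality constraints. Suppose that the starting point is feasible and that each step solves the linear optimality system of the subproblem. Let the columns of $Z$ span the null space of the constraints. Then every step lies in the range of $Z$, and

$$Z^TB_k^\sharp Z=Z^TB_kZ,\qquad Z^Tz_k=Z^T\big(\nabla F(x_{k+1})-\nabla F(x_k)\big).$$

Multiplying (2.1) by $Z^T$ and $Z$ shows that the reduced matrices follow the standard Broyden family for the reduced function of two variables. Theorems 1 and 2 therefore apply to the reduced iteration, for every penalty parameter, at any stationary point whose reduced Hessian is nonsingular and indefinite.

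## 7. Conclusions

At a minimizer with positive definite Hessian, all bounded parameters give the same local convergence theorem [15]. At a saddle point in two variables they share only the threshold of Theorem 1. Beyond that threshold, the structured BFGS method recovers from most starts, while every other constant member diverges on quadratic functions from a positive proportion of starts. On indefinite quadratic functions, open sets of divergent starts for these other members exist in every dimension.

Two questions remain open. We have not proved an analogue of Theorem 2 for $n\ge3$, where the matrix error is no longer described by a single eigenvalue. We also do not know whether BFGS converges on an indefinite quadratic function of two variables from almost every start when $B_0$ is far from $H$. Lemma 4 gives no information about orbits that are recurrent in both directions of time.
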